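\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathbf}

\begin{document}
\title{Uniform Doppler and Angle Recovery in MIMO-FMCW Radar under a Joint Measurement Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A MIMO-FMCW radar with $P$ chirps, $N_T$ transmitters and $N_R$ receivers records $PN_TN_R$ samples per range bin. The uniform recovery theorem of Rai, Singh and Chattopadhyay requires each of $P$ and $N_TN_R$ to be quadratic in the number of targets $K$. Moreover, no guarantee stated in terms of $K$ alone can exceed $\min(P,N_TN_R)/2$ targets in the compressive regime. In this paper, we prove a uniform guarantee for nearly $PN_TN_R$ targets. A scene cannot be identified if more than $P$ targets share an angle, more than $N_TN_R$ share a velocity, or more than $PN_TN_R$ are present. We show that, up to subpolynomial factors, these are the only obstructions: one draw of the radar recovers all the remaining scenes by $l_1$-minimization. The $l_1$ error is of order $\sigma\sqrt{K/(PN_TN_R)}$ at noise level $\sigma$, which is optimal. The chirps are drawn as in the original model. The antenna positions remain i.i.d., but their distribution contains an explicit component of arbitrarily small fixed weight. For unchanged antenna distributions, we prove a weaker joint guarantee.
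\end{abstract}

\begin{IEEEkeywords}
FMCW radar, MIMO radar, uniform recovery, Kronecker compressive sensing, lossless expanders.
\end{IEEEkeywords}

\section{Introduction}
A frequency-modulated continuous wave (FMCW) radar with a multiple-input multiple-output (MIMO) array reads velocity from the phase change across chirps, and angle from the phase change across antennas. Compressive sensing (CS) permits both the chirp train and the array to be thinned. Since an array is built once and then observes many scenes, it is desirable that one draw of the radar work for all of them. Such a guarantee is called uniform.

Rai, Singh and Chattopadhyay \cite{rai} analyze a radar with $P$ random chirps, $N_T$ random transmitters and $N_R$ random receivers, on grids of $G_D$ velocities and $G_\theta$ angles. Their Theorem~2 gives uniform recovery of $K$ targets with probability $1-\epsilon$ when
\begin{equation}\label{eq:old}
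P\gtrsim K^2\log\frac{G_D}{\epsilon},\qquad N_TN_R\gtrsim K^2\log^2\frac{G_\theta}{\epsilon}.
\end{equation}
The total number of samples is therefore at least of order $K^4$, and a surplus of chirps cannot make up for a shortage of antennas. A condition on the product $PN_TN_R$ appears in \cite{rai} only for one fixed scene. Here we obtain this trade-off uniformly.

\subsection{Prior Arts}
The antenna condition in \eqref{eq:old} comes from the coherence analysis of Rossi, Haimovich and Eldar \cite{rossi}. For a fixed scene, H\"ugel, Rauhut and Strohmer \cite{hugel} need only a nearly linear number of channels. Dorsch and Rauhut \cite{dorsch} study uniform arrays with random waveforms. They find that a fixed scene is easier to recover when its support is balanced over residue classes of the angular index.

The chirp matrix alone has the restricted isometry property (RIP) with a nearly linear number of rows \cite{rv,hr,bdjr}. For flat unitary matrices, the logarithmic factors were recently sharpened in \cite{bik}. However, the Doppler-angle matrix is a Kronecker product, and for unrestricted sparsity such a product is no better than its weaker factor \cite{jokar,duarte}. Improving the two factors separately thus leaves the total number of samples at least of order $K^2$.

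Two earlier approaches pass this limit by restricting the support. The hierarchical RIP of Roth et al.\ \cite{roth} is uniform, but confines the nonzero entries to few rows. Closest to our work, Dasarathy, Shah, Bhaskar and Nowak \cite{dasarathy} recover a matrix with few nonzero entries in each row and column by $l_1$-minimization, using the expansion of a tensor product of graphs. Their guarantee concerns one fixed matrix, and their measurement matrices are random sparse binary matrices.

Our proof borrows the following tools. The passage from expansion to $l_1$ recovery is due to Berinde et al.\ \cite{berinde}. Hashing Fourier coefficients by residues follows Iwen \cite{iwen}, and Cheraghchi and Indyk \cite{ci} combined aliasing with lossless condensers for the Walsh--Hadamard transform. We choose the moduli by applying Trevisan's extractor construction \cite{nw,trevisan}, with the weak designs of \cite{rrv}, to the Chinese remainder code. Using one hash family both to separate small sets and to spread large ones is in the spirit of the conductors of \cite{crvw}.

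\subsection{Our contributions}
\noindent\textbf{1) Joint uniform guarantee:} Consider scenes with $K$ targets, of which at most $K_D$ share an angle and at most $K_\theta$ share a velocity. One draw of the radar recovers all scenes with
\begin{equation}\label{eq:three}
P\ge K_D\Lambda_D,\quad N_TN_R\ge K_\theta\Lambda_\theta,\quad PN_TN_R\ge K\Lambda_D\Lambda_\theta .
\end{equation}
Here $\Lambda_D$ is polylogarithmic, and $\Lambda_\theta=(N_TN_R)^{o(1)}$ on grids of polynomial size (Theorem~\ref{thm:main} and Remark~\ref{rem:three}).\\
\textbf{2) Null space property of Kronecker products:} The main step is a deterministic result for any number of axes (Theorem~\ref{thm:product}). It shows that the capacities of the factors multiply on every support that overloads no axis-parallel slice.\\
\textbf{3) Optimality:} With $\Lambda_D=\Lambda_\theta=1$, the conditions \eqref{eq:three} are necessary even if the support is known and the radar is designed for it. Our noise term is optimal up to a constant (Proposition~\ref{prop:lower}).

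Theorem~\ref{thm:main} perturbs the antenna distributions of \cite{rai}, and we do not prove \eqref{eq:three} without this perturbation. For the original distributions, Proposition~\ref{prop:iid} improves on \eqref{eq:old} by a smaller margin.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:design} constructs the antenna distributions. Section~\ref{sec:guar} states the guarantees, and Section~\ref{sec:sum} concludes. The longer proofs are in the appendices.

We write $[G]=\{0,\dots,G-1\}$ and $e(t)=\exp(j2\pi t)$. Logarithms are natural unless marked otherwise. The restriction of $\mb v$ to a set $T$ is $\mb v_T$. Arrays are identified with their vectorizations, so their norms are entrywise. The symbols $c,c',\kappa_0,\kappa_1,\kappa_2$ denote positive absolute constants, and $c,c'$ may change between occurrences.

\section{System Model}\label{sec:model}
In one range bin, the measurements of \cite{rai} are
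\[
\mb y=\mb D\mb z+\mb w,\qquad \mb D=\mb B\otimes\mb C,\qquad \|\mb w\|_2\le\sigma,
\]
where $\mb B$ is the $P\times G_D$ Doppler dictionary and $\mb C$ is the $N_TN_R\times G_\theta$ angular dictionary. The grids have spacing $\Delta_D$ in velocity and $\Delta_\theta$ in $\sin\theta$, and we assume $G_\theta\ge16$.

Let $\lambda$ be the wavelength, $T_c$ the chirp duration, and $A=A_T+A_R$ the sum of the two apertures. The antennas are located at $A\alpha_n/2$ and $A\beta_m/2$, and the chirp indices are $\zeta_p\in[P_{max}]$. Define
\[
a_n=\frac{A\Delta_\theta}{2\lambda}\alpha_n,\quad
b_m=\frac{A\Delta_\theta}{2\lambda}\beta_m,\quad
\tau_p=\frac{2T_c\Delta_D}{\lambda}\zeta_p .
\]
After a unimodular factor is removed from each row,
\begin{equation}\label{eq:model}
[\mb D\mb z]_{n,m,p}=\sum_{i\in[G_\theta]}\sum_{g\in[G_D]}z_{i,g}\,e\big(i(a_n+b_m)+g\tau_p\big).
\end{equation}
We regard the antenna distributions $\mathcal P_\alpha,\mathcal P_\beta$ as laws of $a_n,b_m$. A bar denotes normalization to unit columns, so that $\bar{\mb D}=\mb D/\sqrt{PN_TN_R}$. The estimate is any
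\begin{equation}\label{eq:bp}
\hat{\mb z}\in\arg\min\{\|\mb x\|_1:\|\mb D\mb x-\mb y\|_2\le\sigma\}.
\end{equation}
We refer to three conditions.

\noindent\textbf{C1.} $\E\,e(g\tau_p)=0$ for $0<g<G_D$. The $\zeta_p$ are either i.i.d.\ or drawn uniformly without replacement.\\
\textbf{C2.} Under $\mathcal P_\alpha$ and $\mathcal P_\beta$, $\E\,e(ia_n)=\E\,e(ib_m)=0$ for $0<i<G_\theta$.\\
\textbf{C3.} $\min(A_T,A_R)\Delta_\theta\ge\lambda$.

The identities in C1 and C2 are among the hypotheses of \cite[Theorem~2]{rai}. Condition C3 says that the normalized interval $[-1/2,1/2]$ fits in both apertures. It holds in the configuration of \cite[Proposition~5]{rai}.

A set $T\subseteq[G_\theta]\times[G_D]$ is \emph{$(k_\theta,k_D)$-admissible} if at most $k_\theta$ of its points share a Doppler index, at most $k_D$ share an angular index, and $|T|\le k_\theta k_D$. In particular, every set of $K$ points is $(K,K)$-admissible.

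\section{Array and chirp sampling}\label{sec:design}
Fix $\eta=1/200$. For a map $h$ on $[G]$, let $\mb S_h$ be the matrix with $[\mb S_h\mb x]_b=\sum_{i:h(i)=b}x_i$. We call a matrix $\mb M$ with $G$ columns \emph{$(k,\xi)$-hashing} if there is a random map $h$, with finitely many outcomes, such that
\begin{align}
\E|h(S)|&\ge(1-\eta)|S| &&\text{whenever }|S|\le2k,\label{eq:H1}\\
\xi\,\E\|\mb S_h\mb x\|_2^2&\le\|\mb M\mb x\|_2^2 &&\text{for all }\mb x.\label{eq:H2}
\end{align}
Antennas at $Q$ equispaced points measure $\mb S_h$ for $h(i)=i\bmod Q$. We therefore look for a short list of small moduli. Put
\[
\Xi(k)=(\log 2k)^{3/4}(\log\log G_\theta)^{1/2}.
\]

\begin{lemma}\label{lem:moduli}
For every integer $k\ge1$ there is a list of positive integers $Q_1,\dots,Q_J$ with
\[
J\max_yQ_y\le\kappa_0\,k\,e^{\kappa_0\Xi(k)}\log^3G_\theta
\]
such that $h(i)=i\bmod Q_y$, with $y$ uniform, satisfies \eqref{eq:H1} on $[G_\theta]$.
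\end{lemma}
\begin{proof}See Appendix~\ref{app:moduli}.\end{proof}

Define a distribution $\nu_k$ as follows. Choose $y$ uniformly, choose $u\in[Q_y]$ uniformly, and reduce $u/Q_y$ modulo one into $[-1/2,1/2]$, taking either endpoint with equal probability in case of a tie. This distribution is even. For $0<\omega\le1$ and $0<\epsilon<1$, let
\begin{equation}\label{eq:Lambda}
\Lambda(k)=\frac{\kappa_1}{\omega}\,e^{\kappa_1\Xi(k)}\log^4\frac{G_\theta}{\epsilon},
\end{equation}
where $\kappa_1$ is sufficiently large. For positions $a_{1:N}$, let $\mb F(a)$ be the $N\times G_\theta$ matrix with entries $e(ia_n)/\sqrt N$.

\begin{lemma}\label{lem:array}
Let $a_{1:N}$ be i.i.d.\ from $(1-\omega)\mathcal P+\omega\nu_k$, where $\mathcal P$ is arbitrary. If $N\ge k\Lambda(k)$, then $\mb F(a)$ is $(k,\omega/2)$-hashing with probability at least $1-\epsilon/4$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sampling}.\end{proof}

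For the chirps, a standard consequence of the RIP is enough.

\begin{lemma}\label{lem:chirp}
Assume C1, and let $k_D\ge1$ be an integer with
\begin{equation}\label{eq:P}
P\ge\kappa_2\,k_D\log^2(2k_D)\log\frac{2G_D}{\epsilon}.
\end{equation}
With probability at least $1-\epsilon/2$, the pair $(\mb M,k)=(\bar{\mb B},k_D)$ satisfies
\begin{equation}\label{eq:width}
\|\mb x\|_2\le\sqrt2\,\|\mb M\mb x\|_2+\frac{\|\mb x\|_1}{10\sqrt k}\quad\text{for all }\mb x.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:sampling}.\end{proof}

\section{Recovery guarantees}\label{sec:guar}
\subsection{Uniform recovery}
Consider a grid $[G_1]\times\dots\times[G_d]$. For $I\subseteq\{1,\dots,d\}$, an \emph{$I$-slice} is a set obtained by fixing all coordinates outside $I$. Given positive integers $k_1,\dots,k_d$, write $k_I=\prod_{l\in I}k_l$. A set $T$ is \emph{$(k_1,\dots,k_d)$-admissible} if, for every $I$, each $I$-slice contains at most $k_I$ of its points. For $d=2$ this agrees with Section~\ref{sec:model}.

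\begin{theorem}[Null space property of Kronecker products]\label{thm:product}
Let $\mb M_l$ have $G_l$ columns. Suppose that $\mb M_l$ is $(k_l,\xi_l)$-hashing for $l<d$, and that $(\mb M_d,k_d)$ satisfies \eqref{eq:width}. Put $\mb M=\mb M_1\otimes\dots\otimes\mb M_d$. Then, for every $(k_1,\dots,k_d)$-admissible $T$ and every $\mb v$,
\begin{equation}\label{eq:nsp}
\|\mb v_T\|_1\le\chi_d\|\mb v\|_1+\sqrt{\frac{2|T|}{\xi_1\cdots\xi_{d-1}}}\;\|\mb M\mb v\|_2,
\end{equation}
where $\chi_d=\frac1{10}+\eta\sum_{l=2}^d(3+2^{l-1})$. In particular, $\chi_d<1/4$ for $d\le4$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:product}.\end{proof}

We apply Theorem~\ref{thm:product} with the transmitters, the receivers and the chirps as three separate axes.

\begin{theorem}[Joint uniform recovery guarantee]\label{thm:main}
Assume C1 and C3. Let $0<\epsilon<1$ and $0<\omega\le1$, and let $k_\theta,k_D$ be positive integers that satisfy \eqref{eq:P} and
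\begin{equation}\label{eq:N}
N_TN_R\ge4k_\theta\Lambda(k_\theta)^2 .
\end{equation}
Put $k_T=\max\{1,\min\{k_\theta,\lfloor N_T/\Lambda(k_\theta)\rfloor\}\}$, and define $k_R$ likewise from $N_R$. For arbitrary $\mathcal P_\alpha$ and $\mathcal P_\beta$, draw the transmitters i.i.d.\ from $(1-\omega)\mathcal P_\alpha+\omega\nu_{k_T}$ and the receivers i.i.d.\ from $(1-\omega)\mathcal P_\beta+\omega\nu_{k_R}$. The two arrays may be independent, or may coincide as transceivers.

With probability at least $1-\epsilon$, the following holds simultaneously for all $\mb z$, all $\|\mb w\|_2\le\sigma$ and all $(k_\theta,k_D)$-admissible $T$. Every solution of \eqref{eq:bp} satisfies
\begin{equation}\label{eq:error}
\|\hat{\mb z}-\mb z\|_1\le4\|\mb z_{T^c}\|_1+\frac{23\,\sigma}{\omega}\sqrt{\frac{|T|}{PN_TN_R}} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

If $\mb z$ has admissible support, then \eqref{eq:P}, \eqref{eq:N} and \eqref{eq:error} give $\|\hat{\mb z}-\mb z\|_2\le c\sigma$, which is the conclusion of \cite[Theorem~2]{rai}. The choice $k_\theta=k_D=K$ covers all $K$-sparse scenes. The same radar also recovers every admissible scene with up to $K^2$ targets.

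\begin{remark}[Trade-off between chirps and antennas]\label{rem:three}
Let $\Lambda_D=2\kappa_2\log^2(2P)\log(2G_D/\epsilon)$ and $\Lambda_\theta=8\Lambda(N_TN_R)^2$. If $P\ge\Lambda_D$ and $N_TN_R\ge\Lambda_\theta$, then $k_D=\lceil P/\Lambda_D\rceil$ and $k_\theta=\lceil N_TN_R/\Lambda_\theta\rceil$ satisfy \eqref{eq:P} and \eqref{eq:N}. Every scene obeying \eqref{eq:three} is then admissible. Neither the distributions nor the decoder depend on $K$, $K_D$ or $K_\theta$.
\end{remark}

\begin{remark}[Relation to C2]
If $\mathcal P_\alpha$ and $\mathcal P_\beta$ satisfy C2, then under the mixtures the expectations in C2 have modulus at most $\omega$. One may instead keep C2 exactly and give up independence. Shifting an entire array by a uniform random amount modulo one makes each position uniform on $[-1/2,1/2]$. This only multiplies the columns in \eqref{eq:model} by phases, so \eqref{eq:error} is preserved.
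\end{remark}

\begin{remark}[Repeated positions]
Since $\nu_k$ is discrete, positions can repeat. Deleting the repetitions does not change the kernel of $\mb D$, and hence does not affect the guarantee for $\sigma=0$.
\end{remark}

For the unperturbed distributions, an elementary coherence argument gives the following.

\begin{proposition}\label{prop:iid}
Assume C1 and C2, with the antennas drawn i.i.d.\ from $\mathcal P_\alpha$ and $\mathcal P_\beta$, either independently or as transceivers. Suppose that \eqref{eq:P} holds and that $N_TN_R\ge1600\,k_\theta^2\log^2(16G_\theta/\epsilon)$. With probability at least $1-\epsilon$,
\[
\|\hat{\mb z}-\mb z\|_1\le4\|\mb z_{T^c}\|_1+12\,\sigma\sqrt{\frac{k_\theta k_D}{PN_TN_R}}
\]
for all $\mb z$, all $\|\mb w\|_2\le\sigma$ and all $(k_\theta,k_D)$-admissible $T$ with $|T|\le k_\theta\sqrt{k_D}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:iid}.\end{proof}

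With $k_\theta=k_D=K$, this contains \eqref{eq:old} up to constants and makes the chirp condition nearly linear. In general it allows about $\sqrt{PN_TN_R}$ targets, up to logarithmic factors.

\subsection{Necessary conditions}
\begin{proposition}\label{prop:lower}
Let $\mb B$ and $\mb C$ be any matrices with unimodular entries and with $P$ and $N_TN_R$ rows. Let $T$ be nonempty.\\
\textbf{1)} If $T$ is not $(N_TN_R,P)$-admissible, then two distinct scenes supported in $T$ give the same noiseless measurements.\\
\textbf{2)} Every decoder has $l_1$ error at least $\sigma\sqrt{|T|/(PN_TN_R)}$ for some scene supported in $T$ and some $\|\mb w\|_2\le\sigma$.
\end{proposition}
\begin{proof}
The columns of $\mb D$ with a common angular index span a space of dimension at most $P$. Those with a common Doppler index span at most $N_TN_R$ dimensions, and all columns together span at most $PN_TN_R$. This proves 1).

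Averaging over random signs gives a sign vector $\mb s$ on $T$ with $\|\mb D\mb s\|_2^2\le|T|PN_TN_R$. Both scenes $\pm\sigma\mb s/\sqrt{|T|PN_TN_R}$ are consistent with $\mb y=\mb0$. Their $l_1$ distance is twice the bound in 2).
\end{proof}

Applying 1) to sets of at most $2K$ points on a line shows that recovery of all $K$-sparse scenes requires $P\ge\min(2K,G_D)$ and $N_TN_R\ge\min(2K,G_\theta)$. Some restriction on the support is therefore unavoidable in Theorem~\ref{thm:main}.

\begin{remark}[Uniform and non-uniform recovery]
The noise term in \eqref{eq:error} has the form of the fixed-scene bound in \cite[Theorem~4]{rai}, but it holds uniformly and in the stronger $l_1$ norm. That theorem places a lower bound only on the product $PN_TN_R$, which cannot suffice. For $P=1$, two unit targets at the same angle give the same data as one target whose amplitude has modulus at most two. This scene is never the unique $l_1$ minimizer, however large the array is.
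\end{remark}

\subsection{Example}
Let $P=N_T=N_R=m$, with $G_\theta$ and $G_D$ between $m^2$ and $m^{10}$, and with $\epsilon,\omega$ fixed. Then $\Lambda_D\Lambda_\theta=m^{o(1)}$. Theorem~\ref{thm:main} covers all scenes with $m^{3-o(1)}$ targets, of which at most $m^{1-o(1)}$ share an angle and at most $m^{2-o(1)}$ share a velocity. Table~\ref{tbl} compares the bounds.

\begin{table}[h]
\caption{Number of targets for $P=N_T=N_R=m$}\label{tbl}
\centering
\begin{tabular}{lll}
\hline
\textbf{Result} & \textbf{Supports} & \textbf{Targets}\\
\hline
\cite[Theorem~2]{rai} & all & $m^{1/2-o(1)}$\\
Limit for any method & all & $m/2$\\
Proposition~\ref{prop:iid} & admissible & $m^{3/2-o(1)}$\\
Theorem~\ref{thm:main} & admissible & $m^{3-o(1)}$\\
Limit for any method & one known support & $m^3$\\
\hline
\end{tabular}
\end{table}

\section{Summary}\label{sec:sum}
Up to subpolynomial factors, three counting conditions determine which Doppler-angle supports can be recovered. A single random radar recovers all of them by $l_1$-minimization, with noise sensitivity of optimal order. The result concerns on-grid targets and is asymptotic: our value of $\kappa_1$ is far too large to guide the design of small arrays. We leave open whether $\Lambda_\theta$ in \eqref{eq:three} can be made polylogarithmic, and whether \eqref{eq:three} suffices when $\omega=0$.

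\appendices
\section{Proof of Lemma~\ref{lem:moduli}}\label{app:moduli}
Write $G=G_\theta$. We may assume $k\le G$, since the list for $k=G$ also serves for every larger $k$. Put $\Theta=\log2k\le2\log G$, $\ell=\log\log G\ge1$ and $\Xi=\Theta^{3/4}\ell^{1/2}$. Shannon entropy is denoted by $H$. We use twice that a nonzero integer of modulus less than $G$ has at most $\log_2G$ prime divisors.

\subsection{Preliminaries}
\begin{lemma}\label{lem:entropy}
There is a list $R_1,\dots,R_{J_1}$ of positive integers at most $2k$, with $J_1\le e^{4\Xi}$, that has the following property. If $X$ is uniform on a nonempty $S\subseteq[G]$ with $|S|\le2k$, then $\E_yH(X\mid X\bmod R_y)\le15\,\Xi$.
\end{lemma}
\begin{proof}
If $\Theta\le\ell^2$, then $\Theta\le\Xi$ and the single modulus $1$ works. Otherwise set
\[
t=\lceil\Theta^{1/4}\ell^{1/2}\rceil,\quad w=\lceil\sqrt\Theta\rceil,\quad \varrho=e^{t/w},\quad q=2t\,2^t,
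\]
together with $r=\lfloor\Theta/\log q\rfloor$ and $\vartheta=2^{-t}\log_2G$. Label the first $2^t$ primes as $p_v$, $v\in\{0,1\}^t$. They are at most $q$, because $t\ge2$ and the $n$-th prime is at most $2n\log n$ for $n\ge3$.

Split $[tw]$ into $t$ blocks of size $w$. Choose sets $I_1,\dots,I_r$ in turn, each with one element in every block, such that
\begin{equation}\label{eq:design}
\sum_{l'<l}2^{|I_{l'}\cap I_l|}\le\varrho(l-1).
\end{equation}
This is possible because, for a random $I_l$, each summand has mean $(1+1/w)^t\le\varrho$. For $y\in\{0,1\}^{tw}$, let $R_y$ be the least common multiple of the primes $p_{y|I_l}$, $1\le l\le r$. Then $R_y\le q^r\le2k$. Also $J_1=2^{tw}\le e^{4\Xi}$, since $tw\le4\Xi$.

Put $X_l=X\bmod p_{y|I_l}$. For each $y$, the chain rule gives
\[
H(X\bmod R_y)=\sum_{l\le r}H(X_l\mid X_1,\dots,X_{l-1}).
\]
Let $r'=\lfloor\log|S|/(\varrho\log q)\rfloor\le r$. Fix $l\le r'$ and the bits of $y$ outside $I_l$, and let $v=y|I_l$ vary. By \eqref{eq:design}, at most $\varrho(l-1)$ primes occur as $p_{y|I_{l'}}$ with $l'<l$. Their product $U$ does not depend on $v$, and
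\[
U\le q^{\varrho(l-1)}\le|S|/q\le\vartheta|S|.
\]
The residue $X\bmod U$ determines $X_1,\dots,X_{l-1}$ for every $v$.

Let $X'$ be a conditionally independent copy of $X$ given $X\bmod U$. Then $\mathbb P(X=X')=|S\bmod U|/|S|\le\vartheta$. If $X\ne X'$, the prime $p_v$ divides $X-X'$ for at most a fraction $\vartheta$ of the $v$. Jensen's inequality now gives
\begin{align*}
\E_vH(X_l\mid X_1,\dots,X_{l-1})&\ge\E_vH(X\bmod p_v\mid X\bmod U)\\
&\ge-\log\mathbb P(p_v\text{ divides }X-X')\\
&\ge-\log(2\vartheta)=\log q-\Delta,
\end{align*}
where $\Delta=\log(4t\log_2G)$. We sum over $l\le r'$ and use $r'\log q\ge\varrho^{-1}\log|S|-\log q$. This yields
\[
\E_yH(X\mid X\bmod R_y)\le(1-\varrho^{-1})\Theta+\log q+r\Delta .
\]
The first term is at most $t\Theta/w\le2\Xi$, and the second is at most $3t\le6\Xi$. Since $t\le2\sqrt\Theta\le2\log G$, we have $\Delta\le\log12+2\ell\le4.5\,\ell$. Moreover $r\le\Theta/(t\log2)\le1.45\,\Theta^{3/4}\ell^{-1/2}$. The third term is therefore at most $7\Xi$.
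\end{proof}

\subsection{Proof of the lemma}
Let $n_y(X)$ be the number of elements of $S$ congruent to $X$ modulo $R_y$. Then $H(X\mid X\bmod R_y)=\E_X\log n_y(X)$. With $n_0=e^{30\Xi/\eta}$, Lemma~\ref{lem:entropy} and Markov's inequality give $\mathbb P(n_y(X)>n_0)\le\eta/2$.

Put $J_2=\lceil2n_0\log_2G/\eta\rceil$. Our list consists of the $J=J_1J_2$ products $Q=pR_y$, where $p$ is one of the first $J_2$ primes. The probability that $X$ shares its residue modulo $Q$ with another element of $S$ is at most
\[
\eta/2+n_0\log_2G/J_2\le\eta .
\]
This proves \eqref{eq:H1}. Since $p\le J_2^2$, we have $J\max Q\le2kJ_1J_2^3$, which is the required bound for a suitable $\kappa_0$.

\section{Proofs of Lemmas~\ref{lem:array} and~\ref{lem:chirp}}\label{app:sampling}
\subsection{Antenna positions}
Let $W$ denote the upper bound on $J\max_yQ_y$ in Lemma~\ref{lem:moduli}. Give each draw from the component $\nu_k$ its label $(y,u)$. There are at most $W$ labels, and $(y,u)$ is drawn $\omega N/(JQ_y)\ge\omega N/W$ times on average. By Chernoff's bound, every label occurs at least half as often as expected, except with probability $We^{-\omega N/(8W)}$.

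Since $\log k\le\Xi(k)^{4/3}$, we have $\log(4W/\epsilon)\le c\,e^{2\Xi(k)}\log(G_\theta/\epsilon)$. For large $\kappa_1$, the hypothesis thus gives $\omega N\ge8W\log(4W/\epsilon)$, and the failure probability is at most $\epsilon/4$. Outside this event,
\[
\|\mb F(a)\mb x\|_2^2\ge\frac{\omega}{2J}\sum_y\frac1{Q_y}\sum_{u\in[Q_y]}\Big|\sum_ix_i\,e(iu/Q_y)\Big|^2 .
\]
By Parseval's identity modulo $Q_y$, the right side equals $(\omega/2)\E\|\mb S_h\mb x\|_2^2$. This is \eqref{eq:H2}, and \eqref{eq:H1} holds by Lemma~\ref{lem:moduli}.

\subsection{Chirp indices}
Let $\delta_s$ be the supremum of $|\|\bar{\mb B}\mb x\|_2^2-1|$ over $s$-sparse unit vectors. We use the following case of \cite[Theorem~2.3]{bdjr}. If $\mb B$ has i.i.d.\ isotropic rows with unimodular entries and $P\ge cs\log^2(2s)\log(eG_D)$, then $\delta_s\le1/4$ with probability at least $1-2e^{-c'P/s}$.

Take $s=\min(900k_D,G_D)$. For i.i.d.\ chirps, C1 and \eqref{eq:P} with large $\kappa_2$ give $\mathbb P(\delta_s>1/4)\le\epsilon/(8G_D)$. As $\delta_s\le G_D$, it follows that $\E(\delta_s-1/4)_+\le\epsilon/8$.

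The quantity $(\delta_s-1/4)_+$ is a convex function of $\bar{\mb B}^H\bar{\mb B}$, which is a sum over the chirps. The mean of a convex function of such a sum does not increase when sampling is done without replacement \cite{hoeffding,gross}. In both cases, Markov's inequality gives $\mathbb P(\delta_s>1/2)\le\epsilon/2$.

Suppose that $\delta_s\le1/2$. If $s=G_D$, then \eqref{eq:width} is immediate. Otherwise split $\mb x$ into blocks $\mb x_0,\mb x_1,\dots$ of $s$ entries in order of decreasing modulus. Then $\sum_{r\ge1}\|\mb x_r\|_2\le\|\mb x\|_1/\sqrt s$, and
\[
\|\mb x_0\|_2\le\sqrt2\|\bar{\mb B}\mb x_0\|_2\le\sqrt2\|\bar{\mb B}\mb x\|_2+\sqrt3\,\|\mb x\|_1/\sqrt s .
\]
Adding the two bounds proves \eqref{eq:width}, because $1+\sqrt3<3$.

\section{Proof of Theorem~\ref{thm:product}}\label{app:product}
We use induction on $d$. For $d=1$, multiply \eqref{eq:width} by $\sqrt{|T|}$ and use $|T|\le k_1$.

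Let $d\ge2$, and let $h$ be the random map associated with $\mb M_1$. Write grid points as $(i,s)$, where $s$ lists the last $d-1$ coordinates. We call $h(i)$ the \emph{bucket} of $(i,s)$, and define
\[
u^b_s=\sum_{i:h(i)=b}v_{i,s}.
\]
We will discard a small part of $T$, measured by the weights $|v_t|$, so that the remainder of each bucket is admissible in dimension $d-1$.

\subsection{Preliminaries}
Fix an ordering of the grid in which $|v_t|$ is nonincreasing. Let $U$ be a fixed set of at most $2k_1$ points with distinct first coordinates. A point of $U$ is \emph{late in $U$} if an earlier point of $U$ has the same bucket. We claim that
\begin{equation}\label{eq:late}
\E\sum_{t\text{ late in }U}|v_t|\le\eta\|\mb v_U\|_1 .
\end{equation}
Let $w_1\ge\dots\ge w_{|U|}$ be the weights in $U$, and put $w_{|U|+1}=0$. The number $L_r$ of late points among the first $r$ equals $r$ minus the number of buckets they occupy. Hence $\E L_r\le\eta r$ by \eqref{eq:H1}. The sum in \eqref{eq:late} equals $\sum_r(w_r-w_{r+1})L_r$, which proves the claim.

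\subsection{Proof of the theorem}
\textbf{1) Separation along lines:} This step follows the argument of \cite{berinde}. Fix $s$, and let $T_s$ be the part of $T$ on the line $[G_1]\times\{s\}$. Admissibility gives $|T_s|\le k_1$. Split the line, in the fixed order, into blocks $S_0,S_1,\dots$ of $k_1$ points, the last one possibly shorter. Put $U=T_s\cup S_0$, and discard the points of $T_s$ that are late in $U$.

The remaining points of $T_s$ have distinct buckets. Each such point $(i,s)$ satisfies
\begin{equation}\label{eq:interf}
|v_{i,s}|\le|u^{h(i)}_s|+\sum_{i'\ne i,\ h(i')=h(i)}|v_{i',s}| .
\end{equation}
A point of the line occurs in at most one of the sums in \eqref{eq:interf}. If it belongs to $U$, then it is late in $U$. Otherwise it lies in $S_r\setminus T_s$ for some $r\ge1$ and shares a bucket with a point of $T_s$.

For fixed $r$, the number of points of the second kind is at most $|T_s\cup S_r|$ minus the number of buckets occupied by $T_s\cup S_r$. By \eqref{eq:H1}, its mean is at most $2k_1\eta$. Each of these points has weight at most $\|\mb v_{S_{r-1}}\|_1/k_1$.

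Now sum over $r$ and over all lines, and use \eqref{eq:late}. The expected discarded weight is at most $\eta\|\mb v\|_1$. The expected total of the sums in \eqref{eq:interf} is at most $3\eta\|\mb v\|_1$.

\textbf{2) Balancing the slices:} Fix a nonempty $I\subseteq\{2,\dots,d\}$ and an $(I\cup\{1\})$-slice $\Sigma$. In this step $T$ still denotes the original set. By admissibility, $|T\cap\Sigma|\le k_1k_I$, and each first coordinate occurs at most $k_I$ times in $T\cap\Sigma$.

List $T\cap\Sigma$ by increasing first coordinate, and deal its points cyclically into $k_I$ piles. Each pile has at most $k_1$ points, and their first coordinates are distinct. The piles do not depend on $h$. Discard every point that is late in its pile. Each pile then contributes at most one point to any bucket, so each bucket contains at most $k_I$ remaining points of $\Sigma$.

We do this for all $\Sigma$ and for all $2^{d-1}-1$ choices of $I$. For each $I$, the piles partition $T$. By \eqref{eq:late}, the expected discarded weight is at most $(2^{d-1}-1)\eta\|\mb v\|_1$.

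\textbf{3) Induction:} Let $T^b$ be the set of $s$ for which some $(i,s)\in T$ with $h(i)=b$ was never discarded. By step 1, this $i$ is unique. By step 2, $T^b$ is $(k_2,\dots,k_d)$-admissible. The bounds of the two steps give
\begin{equation}\label{eq:reduce}
\|\mb v_T\|_1\le(3+2^{d-1})\eta\|\mb v\|_1+\E\sum_b\|\mb u^b_{T^b}\|_1 .
\end{equation}
Put $\mb N=\mb M_2\otimes\dots\otimes\mb M_d$, and apply the induction hypothesis to every pair $(\mb u^b,T^b)$. We have $\sum_b\|\mb u^b\|_1\le\|\mb v\|_1$ and $\sum_b|T^b|\le|T|$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:reduce} is at most
\[
\chi_{d-1}\|\mb v\|_1+\sqrt{\frac{2|T|}{\xi_2\cdots\xi_{d-1}}}\Big(\E\sum_b\|\mb N\mb u^b\|_2^2\Big)^{1/2}.
\]
Condition \eqref{eq:H2} says that $\xi_1\E\,\mb S_h^H\mb S_h\preceq\mb M_1^H\mb M_1$. Taking the Kronecker product with $\mb N^H\mb N$ preserves this order. Hence
\[
\E\sum_b\|\mb N\mb u^b\|_2^2=\E\|(\mb S_h\otimes\mb N)\mb v\|_2^2\le\|\mb M\mb v\|_2^2/\xi_1 ,
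\]
and \eqref{eq:nsp} follows.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first recall how a null space inequality gives recovery. Suppose that
\begin{equation}\label{eq:nspD}
\|\mb v_T\|_1\le\tfrac14\|\mb v\|_1+\Gamma\|\bar{\mb D}\mb v\|_2\quad\text{for all }\mb v.
\end{equation}
For $\mb v=\hat{\mb z}-\mb z$, the inequality $\|\hat{\mb z}\|_1\le\|\mb z\|_1$ implies $\|\mb v\|_1\le2\|\mb v_T\|_1+2\|\mb z_{T^c}\|_1$. Feasibility gives $\|\mb D\mb v\|_2\le2\sigma$. Therefore
\begin{equation}\label{eq:recover}
\|\hat{\mb z}-\mb z\|_1\le4\|\mb z_{T^c}\|_1+\frac{8\Gamma\sigma}{\sqrt{PN_TN_R}} .
\end{equation}
Since $16\sqrt2<23$, it suffices to prove \eqref{eq:nspD} with $\Gamma=2\sqrt{2|T|}/\omega$ for all admissible $T$. Write $\Lambda=\Lambda(k_\theta)$. By symmetry, assume $N_R\le N_T$.

\textbf{Case $N_R\ge\Lambda$:} Here $N_T\ge k_T\Lambda(k_T)$ and $N_R\ge k_R\Lambda(k_R)$, because $\Lambda(\cdot)$ is increasing. Also $k_Tk_R\ge k_\theta$. This is clear if one factor equals $k_\theta$, and otherwise it follows from \eqref{eq:N} and $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

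By Lemmas~\ref{lem:array} and~\ref{lem:chirp}, with probability at least $1-\epsilon$, the matrices $\mb F(a),\mb F(b),\bar{\mb B}$ satisfy the hypotheses of Theorem~\ref{thm:product} with parameters $(k_T,k_R,k_D)$ and $\xi_1=\xi_2=\omega/2$. This uses only a union bound, so the two arrays need not be independent.

Embed the scene in three dimensions by $(i,g)\mapsto(i,i,g)$. Let $\tilde T$ be the image of $T$, and let $\tilde{\mb v}$ be $\mb v$ placed on this diagonal, with zeros elsewhere. By \eqref{eq:model},
\[
\|(\mb F(a)\otimes\mb F(b)\otimes\bar{\mb B})\tilde{\mb v}\|_2=\|\bar{\mb D}\mb v\|_2 .
\]
If $I$ does not contain $\{1,2\}$, an $I$-slice fixes the angular index. It then contains at most $k_D$ points of $\tilde T$ when $3\in I$, and at most one otherwise. A $\{1,2\}$-slice contains at most $k_\theta\le k_Tk_R$ points, and $|\tilde T|\le k_Tk_Rk_D$. Thus $\tilde T$ is $(k_T,k_R,k_D)$-admissible, and \eqref{eq:nsp} gives \eqref{eq:nspD}.

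\textbf{Case $N_R<\Lambda$:} Now \eqref{eq:N} gives $N_T>4k_\theta\Lambda$, so $k_T=k_\theta$. With probability at least $1-\epsilon$, Theorem~\ref{thm:product} applies to $\mb F(a)\otimes\bar{\mb B}$ with parameters $(k_\theta,k_D)$. Given $\mb v$, put $v^{(m)}_{i,g}=e(ib_m)v_{i,g}$. Then
\[
\frac1{N_R}\sum_m\|(\mb F(a)\otimes\bar{\mb B})\mb v^{(m)}\|_2^2=\|\bar{\mb D}\mb v\|_2^2 .
\]
Apply \eqref{eq:nsp} to the $\mb v^{(m)}$ with the smallest summand. Its entries have the same moduli as those of $\mb v$. We obtain \eqref{eq:nspD} with constant $2\sqrt{|T|/\omega}\le\Gamma$.

\section{Proof of Proposition~\ref{prop:iid}}\label{app:iid}
For $0<i<G_\theta$, C2 and Hoeffding's inequality give
\[
\mathbb P\Big(\Big|\frac1{N_T}\sum_ne(ia_n)\Big|>x\Big)\le4e^{-N_Tx^2/4},
\]
and likewise for the receivers. Up to conjugation, each off-diagonal entry of $\bar{\mb C}^H\bar{\mb C}$ is a product of two such averages. With probability at least $1-\epsilon/2$, the coherence $\mu$ of $\mb C$ therefore satisfies
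\[
\mu\le\frac{4\log(16G_\theta/\epsilon)}{\sqrt{N_TN_R}}\le\frac1{10k_\theta}.
\]
Assume this event and that of Lemma~\ref{lem:chirp}.

Write $\mb v$ as a $G_\theta\times G_D$ matrix $\mb V$, and let $\mb u^i$ be the $i$-th row of $\bar{\mb C}^H\bar{\mb C}\mb V$, regarded as a column. Then
\[
|v_{i,g}|\le|u^i_g|+\mu\|\mb V_{:,g}\|_1,\qquad\|\mb u^i\|_1\le\|\mb V_{i,:}\|_1+\mu\|\mb v\|_1 .
\]
Let $n_i\le k_D$ be the number of points of $T$ with angular index $i$. Note that $\sum_i\sqrt{n_i}\le|T|\le k_\theta\sqrt{k_D}$. Summing over $T$ and applying \eqref{eq:width} to each $\mb u^i$ gives
\begin{align*}
\|\mb v_T\|_1&\le\mu k_\theta\|\mb v\|_1+\sum_i\sqrt{n_i}\,\|\mb u^i\|_2\\
&\le\Big(\frac1{10}+\frac1{10}+\frac1{100}\Big)\|\mb v\|_1+\sqrt2\sum_i\sqrt{n_i}\,\|\bar{\mb B}\mb u^i\|_2 .
\end{align*}
Let $\mb c_i$ be the columns of $\bar{\mb C}$, and put $\mb E=\bar{\mb C}\mb V\bar{\mb B}^T$. Choose unit vectors $\mb r_i$ with $\|\bar{\mb B}\mb u^i\|_2=\mb c_i^H\mb E\mb r_i$. The last sum is the inner product of $\mb E$ with $\sum_i\sqrt{n_i}\,\mb c_i\mb r_i^H$. The squared norm of this matrix is at most
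\[
|T|+\mu\Big(\sum_i\sqrt{n_i}\Big)^2\le1.1\,k_\theta k_D .
\]
Since $\|\mb E\|_2=\|\bar{\mb D}\mb v\|_2$, inequality \eqref{eq:nspD} holds with $\Gamma=\sqrt{2.2\,k_\theta k_D}$. The claim follows from \eqref{eq:recover} and $8\sqrt{2.2}<12$.

\end{document}
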